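\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}

\title[The section method]{Polylogarithmic dual ascent for quadratic optimal transport from a nondegenerate convex source:\\ The section method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We introduce a gradient ascent method for the Kantorovich dual of quadratic optimal transport in any fixed dimension. Suppose that the source has a measurable density lying between two positive constants on a convex body. The target may be any compactly supported probability measure. From any initial potential, the duality gap falls below $\epsilon$ after $O(\log^6(1/\epsilon))$ iterations, each of which evaluates the gradient once. No regularity of the iterates or of the optimal map is needed. For discrete targets in a fixed bounded set, the count is independent of the number, positions and masses of the atoms. If the convex body is a cube and the target lies on a grid with $n$ points and spacing $h$, the method finds the optimal map with $L^1$ error $O(h\log^{5/2}n)$ in $O(n\log^8n)$ operations. It replaces the fixed $\dot H^1$ metric of the back-and-forth method by a multiscale metric built from the sections of the current potential.
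\end{abstract}
\maketitle

\section{Introduction}

By Brenier's theorem \cite{Bre}, the cheapest way to move a density $\mu$ onto a measure $\nu$, for the quadratic cost, is the gradient of a convex function. Such maps are needed in imaging, in fluid mechanics and in the simulation of gradient flows, often at very high resolution. They can be found by solving the Kantorovich dual, a concave maximization problem whose gradient is cheap to evaluate. It is natural to ask how many gradient evaluations are really needed.

Experiments suggest that very few are. The back-and-forth method of Jacobs and L\'eger \cite{JL} takes $\dot H^1$ ascent steps costing $O(n\log n)$ operations on a grid with $n$ points. It was observed to reach accuracy $\epsilon$ in about $\log(1/\epsilon)$ steps, even when the optimal map is discontinuous. The theory of dual ascent has remained far from this rate. The ascent estimate of \cite{JL} assumes two-sided Hessian bounds on the iterates, and the analysis in \cite{KZZC} assumes bounded Sobolev gradients. Ganedi and Kouhkouh \cite{GK} recently removed such assumptions for a mollified flow in continuous time, and proved that its duality gap is $O(1/t)$ for bounded densities.

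Other algorithms reach high accuracy, but their known bounds lose a power of the problem size. Transport between arbitrary integer histograms in dimension $d$ can be solved exactly by network flows in time $n^{1+1/d+o(1)}$ \cite{ABGV,JP}. For a target with $N$ atoms, the damped Newton method \cite{KMT} converges linearly at a rate that depends on the atoms, and the algorithm of \cite{ARSY} takes time $N^{O(d)}\log(1/\epsilon)$. Coarse-to-fine strategies \cite{Mer} work well in practice but come without complexity bounds.

We show that polylogarithmically many gradient steps suffice once the metric is allowed to follow the iterate. We assume that $\mu$ is supported on a convex body $X$, where its density is measurable and satisfies $0<\lambda\le\mu\le\Lambda$. The target is arbitrary, and both measures are scaled to lie in the unit cube. With $\kappa=\Lambda/\lambda$, our method reaches duality gap $\epsilon$ in
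\[
O\big(\kappa^2\log^6(\kappa/\epsilon)\big)
\]
iterations, with a constant that depends only on the dimension (Theorem~\ref{thm:main}). The target may be singular or disconnected, so the optimal map may be discontinuous. In particular, a semi-discrete problem with such a source needs only this many Laguerre diagrams, whatever the atoms are (Corollary~\ref{cor:semi}). When $X$ is the cube and $\nu$ lies on a grid, an iteration costs $O(n\log^2n)$ operations. We then obtain the map to the resolution of the grid, up to logarithms, in near-linear time (Theorem~\ref{thm:grid}).

\subsection{Overall approach}

The dual problem maximizes $J(\phi)=\int\phi\,d\nu+\int\phi^c\,d\mu$. Its first variation is $\nu-T_{\phi\,\#}\mu$, where $T_\phi=\nabla u$ and $u=\frac12|x|^2-\phi^c$. Formally, its second variation in a direction $\delta$ is
\[
-\int \nabla\delta(T_\phi)\cdot D^2u\;\nabla\delta(T_\phi)\,d\mu .
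\]
Hessian bounds enter \cite{JL} in order to compare this form with the $\dot H^1$ norm. We do not try to keep $D^2u$ under control. Instead we measure it at every scale, using the \emph{sections}
\[
S(y,t)=\{x\in X:\ c(x,y)-\phi^c(x)-\phi(y)\le t\}.
\]
For each dyadic height $t$ we cover the target by small \emph{patches}, whose shapes are polar to those of the sections. On each patch we move $\phi$ along a Lipschitz function correlated with the first variation. For $u=\frac12|x|^2$ the interior patches have size $\sqrt t$, and the sum of these corrections resembles a multilevel approximation of the $\dot H^1$ gradient.

The analysis goes back and forth between the two spaces. The authors of \cite{JL} observed that features which are large on one side of the $c$-transform are small on the other. We use a version of this that holds for every convex function: if patches are separated in the target space, then the cores of their sections have bounded overlap in the source space. The second-order cost of a correction is controlled by the volume of its section. Conversely, a Poincar\'e inequality on the cores lets us split the error into pieces adapted to the patches. Hence the predicted gain of a step is at least a polylogarithmic fraction of the gap.

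Several ingredients are classical. Multiscale analysis on sections goes back to Caffarelli and Guti\'errez \cite{CG}, under a doubling condition on the Monge--Amp\`ere measure that our iterates need not satisfy. Lemma~\ref{lem:sections}, which replaces that condition, is a form of the theory of caps and Macbeath regions \cite{BL}, including their behavior under polarity \cite{AAFM}. Adding corrections from all levels is the idea of \cite{BPX}, and multiscale expansions of Lipschitz test functions are used for the distance cost in \cite{SJ,KNP}. The control of the $L^1$ error of the map by the gap is known; see \cite{CPP}, \cite{GK}, and the work of M\'erigot discussed in \cite{GK}. We use a localized, affine invariant form of it.

\subsection{Future work and paper outline}

Our theorems concern a new method, and they do not establish the convergence of the back-and-forth method itself. We have not optimized the constants or the powers of the logarithm, and we report no experiments. It would be valuable to find a practical variant, to treat other costs, and to allow both supports to be nonconvex.

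Section~2 recalls the dual problem and introduces sections. Section~3 describes the method and gives its rate of convergence. Section~4 bounds the cost of an iteration. The longer proofs are collected in the appendix.

\section{Background}

\subsection{Optimal transport and the $c$-transform}

Let $\Omega=[0,1]^d$ and $c(x,y)=\frac12|x-y|^2$. Throughout, $X\subset\Omega$ is compact and convex with nonempty interior, $Y\subset\Omega$ is compact, and $\nu$ is any probability measure on $Y$. The source $\mu$ is a probability density with
\begin{equation}\label{eq:hyp}
0<\lambda\le\mu\le\Lambda\ \text{ on }X,\qquad \mu=0\ \text{ outside }X,\qquad \kappa=\Lambda/\lambda .
\end{equation}
The letter $C$ denotes constants that depend only on $d$. Two quantities are \emph{comparable} if their ratio lies in $[1/C,C]$.

For $\phi\in C(Y)$ let $\phi^c(x)=\min_{y\in Y}\,(c(x,y)-\phi(y))$, and let $T_\phi(x)$ be a measurable choice of minimizer. We often use the equivalent variables
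\[
v(y)=\tfrac12|y|^2-\phi(y),\qquad v^*(x)=\max_{y\in Y}\,(x\cdot y-v(y))=\tfrac12|x|^2-\phi^c(x).
\]
The function $v^*$ is convex on $\R^d$, and $\nabla v^*=T_\phi\in\Omega$ almost everywhere. Up to a constant, $-J(\phi)$ equals $F(v)=\int v^*d\mu+\int v\,d\nu$. By Kantorovich duality and Brenier's theorem \cite{Bre}, $F$ attains its minimum $F_*$ at some $v_*\in C(Y)$. With $u_*=(v_*)^*$, the map $T_*=\nabla u_*$ is the optimal map from $\mu$ to $\nu$. We put
\[
\gap(\phi)=\sup J-J(\phi)=F(v)-F_* .
\]

\begin{lemma}[cf.\ \cite{CPP,GK}]\label{lem:map}
For every $\phi\in C(Y)$ we have $\norm{T_\phi-T_*}_{L^1(\mu)}\le C\sqrt{\Lambda\gap(\phi)}$.
\end{lemma}

The method integrates against a measure $\tilde\mu$ with support $\tilde X$. We treat two settings together.
\begin{itemize}
\item In the \emph{exact setting}, $\tilde\mu=\mu$ and $\tilde X=X$.
\item In the \emph{grid setting}, $X=\Omega$ and $Y=\tilde X=G=\Omega\cap h\Z^d$, where $1/h\ge2$ is an integer. The mass of $\tilde\mu$ at a node is the integral against $\mu$ of the multilinear hat function of that node. We write $n=\#G$.
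\end{itemize}

\begin{lemma}\label{lem:quad}
We have $\int g\,d\mu\le\int g\,d\tilde\mu$ for every continuous convex $g$ on $X$. Moreover $\int v^*d\tilde\mu\le\int v^*d\mu+\eta$ for every $v\in C(Y)$, where $\eta=0$ in the exact setting and $\eta=C\Lambda h^2$ in the grid setting.
\end{lemma}

We measure progress by
\[
\cG(\phi)=\int v^*d\tilde\mu+\int v\,d\nu-F_*,\qquad\text{so that}\qquad \gap(\phi)\le\cG(\phi)\le\gap(\phi)+\eta .
\]

\subsection{Sections}

Fix $\phi\in C(Y)$ and write $T=T_\phi$. Let $u\colon X\to\R$ be the convex envelope of the restriction of $v^*$ to $\tilde X$. It is continuous and agrees with $v^*$ on $\tilde X$. For $x\in X$ and $y\in\R^d$ set
\[
\bar v(y)=\max_{x'\in\tilde X}\,(x'\cdot y-u(x')),\qquad s(x,y)=u(x)+\bar v(y)-x\cdot y .
\]
The potential $\bar\phi=\frac12|y|^2-\bar v$ is the double $c$-transform of $\phi$. The \emph{slack} $s$ is nonnegative and convex in each variable. Each function $s(\cdot,y)$ has a zero in $\tilde X$, and
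\begin{equation}\label{eq:four}
s(x,y')+s(x',y)=s(x,y)+s(x',y')+(x-x')\cdot(y-y').
\end{equation}
Since $\bar v\le v$ on $Y$, we have $s(x,T(x))=0$ for $x\in\tilde X$. Hence $\bar v^*=v^*$ on $\tilde X$, and $\cG(\bar\phi)\le\cG(\phi)$. In \eqref{eq:four}, take $x\in\tilde X$, $y=T(x)$ and $x'$ a zero of $s(\cdot,y')$. This gives $s\le d$ on $\tilde X\times Y$, and by convexity on $X\times Y$.

\begin{definition}
For $y\in\R^d$ and $t>0$, the \emph{section} of height $t$ is the convex body $S(y,t)=\{x\in X: s(x,y)\le t\}$. It defines a norm on the target space,
\[
\norm{z}_{y,t}=\frac1t\max_{x,x'\in S(y,t)}(x-x')\cdot z .
\]
The \emph{$\zeta$-core} of a convex body $S$ is the convex set $S^{[\zeta]}=\{x: x+\zeta(S-S)\subset S\}$.
\end{definition}

\begin{lemma}\label{lem:sections}
Let $y,y'\in\R^d$, $t>0$, $\zeta>0$ and $a\ge1$.
\begin{enumerate}[(i)]
\item $a^{-1}\norm{\cdot}_{y,t}\le\norm{\cdot}_{y,at}\le\norm{\cdot}_{y,t}$.
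\item If $\norm{y'-y}_{y,t}\le\frac12$, then
\[
S(y,t/2)\subset S(y',t)\subset S(y,2t),\qquad S(y',t/2)\subset S(y,t),
\]
and $\norm{\cdot}_{y,t}$ and $\norm{\cdot}_{y',t}$ agree within a factor $2$. The same holds at all heights larger than $t$.
\item If $S(y,t)^{[\zeta]}$ meets $S(y',at)$, then $\norm{\cdot}_{y,t}\le\frac{2a}{\zeta}\norm{\cdot}_{y',t}$ and $\norm{y'-y}_{y,t}\le\frac{3a}\zeta$.
\end{enumerate}
\end{lemma}

We also need two standard facts. First, a convex body $S$ with centroid $b$ satisfies $S-S\subset(d+1)(S-b)$. Thus the volumes $|S-S|$ and $|S|$ are comparable, and
\begin{equation}\label{eq:core}
b+\zeta_0(S-S)\subset S^{[\zeta_0]},\qquad \zeta_0=\tfrac1{2d+2}.
\end{equation}
Second, every nonempty compact $P\subset\R^d$ has a \emph{frame}: vectors $p_1,\dots,p_d\in P-P$ with $P-P\subset2^d\conv\{\pm p_i\}$. To find one, work in the span of $P-P$. Choose $n_i\ne0$ orthogonal to $p_1,\dots,p_{i-1}$, and let $p_i$ maximize $n_i\cdot p$ over $P-P$. If $\sum a_ip_i\in P-P$, pairing with $n_i$ gives $|a_i|\le1+\sum_{j>i}|a_j|$, so $\sum|a_i|\le2^d$. If the span has dimension less than $d$, the remaining vectors are taken to be zero.

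\section{The section method}

Fix an integer $L\ge1$ and heights $t_k=d\,2^{-k}$ for $0\le k\le L$. A \emph{patch} $R$ of level $k$ consists of a center $y_R\in Y$, the height $t_R=t_k$, and vectors $p_{R,1},\dots,p_{R,d}$ for which the norm $|z|_R=\max_i|p_{R,i}\cdot z|$ satisfies
\begin{equation}\label{eq:patch}
100\,\norm{z}_{y_R,t_R}\le|z|_R\le A\,\norm{z}_{y_R,t_R}.
\end{equation}
Here $A$ is a fixed constant depending only on $d$, large enough for the constructions of Section~4. A rescaled frame of the section $S_R=S(y_R,t_R)$ is one valid choice. We set
\[
B_R=\{y\in\R^d:|y-y_R|_R\le1\},\qquad \chi_R(y)=(1-|y-y_R|_R)_+,\qquad m_R=\Lambda t_R^d/|B_R| .
\]
Condition \eqref{eq:patch} says that
\begin{equation}\label{eq:patch2}
100(S_R-S_R)\subset t_R\conv\{\pm p_{R,i}\}\subset A(S_R-S_R),
\end{equation}
so $m_R$ is comparable to $\Lambda|S_R|$.

The family $\cP_k$ is built greedily. As long as some $y\in Y$ has $|y-y_R|_R>\frac12$ for all patches $R$ of level $k$ chosen so far, we add a patch centered at $y$. The process stops because $Y$ is bounded and $|z|_R\le C|z|/t_k$.

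Next we test the first variation $r=\nu-T_\#\tilde\mu$ on each patch. For $0\le j\le L$ and $a\in\Z^d$, define hat functions and their coefficients by
\[
\Theta_{j,a}(y)=\prod_{i=1}^d\big(1-|2^jp_{R,i}\cdot(y-y_R)-a_i|\big)_+,\qquad r_{j,a}=\int\Theta_{j,a}\,\chi_R\,dr .
\]
Let $\omega_R=\max_j2^{-j}\sum_a|r_{j,a}|$. For a maximizing $j$, put
\[
g_R=2^{-j}\chi_R\sum_a\operatorname{sign}(r_{j,a})\,\Theta_{j,a},\qquad \theta_R=\min(1,\omega_R/m_R).
\]
The function $g_R$ vanishes outside $B_R$, is $(2d+1)$-Lipschitz for $|\cdot|_R$, and satisfies $\int g_R\,dr=\omega_R$.

\begin{algo}[The section method]\label{algo}
Start from any $\phi_0\in C(Y)$. Given $\phi_\ell$:
\begin{enumerate}[1.]
\item Compute the double $c$-transform $\bar\phi_\ell$ and the first variation $r=\nu-T_{\phi_\ell\,\#}\tilde\mu$.
\item Build $\cP_0,\dots,\cP_L$, and compute $g_R$ and $\theta_R$ for every patch.
\item Set
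\[
\phi_{\ell+1}=\bar\phi_\ell+\frac\sigma L\sum_{k=0}^L\sum_{R\in\cP_k}t_R\,\theta_R\,g_R .
\]
\end{enumerate}
\end{algo}

The step size $\sigma$ depends only on $d$ and is fixed in Proposition~\ref{prop:ascent}. Apart from $X$, $Y$ and $\Lambda$, an iteration sees the two measures only through $r$.

\begin{theorem}\label{thm:main}
Let $\mu$ satisfy \eqref{eq:hyp} on a convex body $X\subset\Omega$, and let $\nu$ be any probability measure on $Y$. In both the exact and the grid setting, for every $\ell\ge1$,
\[
\gap(\phi_\ell)\le\cG(\phi_\ell)\le d\Big(1-\frac1{C\kappa^2L^5}\Big)^{\ell}+C\kappa L2^{-L}+C\kappa^2L^5\eta .
\]
In particular, in the exact setting let $0<\epsilon\le\frac12$ and $L=\lceil C\log(\kappa/\epsilon)\rceil$. After $C\kappa^2\log^6(\kappa/\epsilon)$ iterations,
\[
\gap(\phi_\ell)\le\epsilon\qquad\text{and}\qquad\norm{T_{\phi_\ell}-T_*}_{L^1(\mu)}\le C\sqrt{\Lambda\epsilon}.
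\]
\end{theorem}

The proof rests on two estimates for the quantity
\[
\Gamma=\sum_{k=0}^L\sum_{R\in\cP_k}t_R\,\theta_R\,\omega_R ,
\]
which plays the part of the squared norm of the gradient.

\subsection{The ascent property}

The first estimate corresponds to \cite[Proposition 1]{JL}. It needs no Hessian bounds, and it uses only the upper bound on $\mu$.

\begin{prop}\label{prop:ascent}
There is $\sigma\in(0,1)$, depending only on $d$, such that
\[
\cG(\phi_{\ell+1})\le\cG(\bar\phi_\ell)-\frac{\sigma}{2L}\,\Gamma+2\eta .
\]
\end{prop}

\subsection{The gradient controls the gap}

The second estimate is an inequality of Polyak--\L ojasiewicz type. It holds at every potential, however far from the optimum.

\begin{prop}\label{prop:gap}
For every $\phi\in C(Y)$,
\[
\cG(\bar\phi)\le C\kappa^2L^4\,\Gamma+C\kappa L2^{-L}+10\eta .
\]
\end{prop}

Both propositions are proved in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
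Write Proposition~\ref{prop:gap} as $\cG(\bar\phi)\le W\Gamma+E$ with $W\ge1$, and put $q=\sigma/(2LW)$. Proposition~\ref{prop:ascent} gives
\[
\cG(\phi_{\ell+1})\le(1-q)\,\cG(\bar\phi_\ell)+qE+2\eta .
\]
We know that $\cG(\bar\phi_\ell)\le\cG(\phi_\ell)$. Also $\bar v^*\le u$ on $X$, so $\gap(\bar\phi_0)\le\int s(x,T_*(x))\,d\mu\le d$. Therefore
\[
\cG(\phi_\ell)\le(1-q)^\ell(d+\eta)+E+2\eta/q ,
\]
which is the first claim. The rest follows from it and Lemma~\ref{lem:map}.
\end{proof}

\section{Implementation and complexity}

We count arithmetic operations, comparisons and integer parts of real numbers at unit cost.

\subsection{Regular grids}

\begin{theorem}\label{thm:grid}
Let $\mu$ satisfy \eqref{eq:hyp} with $X=\Omega$, and let $\nu$ be any probability measure on the grid $G$. Suppose that $\Lambda$ and the weights of $\tilde\mu$ and $\nu$ are given, and let $L$ be the largest integer with $t_L\ge h^2$. Then an iteration of Algorithm~\ref{algo} in the grid setting takes $O(n\log^2n)$ operations and $O(n\log n)$ storage. After $C\kappa^2\log^6n$ iterations,
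\[
\gap(\phi_\ell)\le C\kappa^3h^2\log^5n,\qquad \int|T_{\phi_\ell}(x_h)-T_*(x)|\,d\mu(x)\le C\kappa^2h\log^{5/2}n,
\]
where $x_h$ is the node nearest to $x$.
\end{theorem}

Step 1 consists of two discrete $c$-transforms. These and their minimizers cost $O(n\log n)$ operations \cite[Section 4.1]{JL}. The work lies in finding the patches, since a section may be much thinner than a grid cell.

We build the levels in order. For each patch we compute the list $P_R=G\cap S_R$. For each node $y$ and level $j$ we record a patch $R_j(y)\in\cP_j$ with $y\in B_{R_j(y)}$. The next lemma says that the lists determine the shapes of the sections, and that they are short.

\begin{lemma}\label{lem:lists}
In the grid setting the following hold.
\begin{enumerate}[(i)]
\item For $y\in G$ and $k\ge1$, let $\mathcal N(z)=\max_{j<k}\,t_j^{-1}\max\{(x-x')\cdot z: x,x'\in P_{R_j(y)}\}$. Then $\frac12\mathcal N\le\norm{\cdot}_{y,t_k}\le16\,\mathcal N$.
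\item If $t_k\ge h^2$, then $\sum_{R\in\cP_k}\#P_R\le Cn$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Note that $L$ is comparable to $\log n$ and that each level has at most $n$ patches. We use the bounded overlap of patches, proved in Lemma~\ref{lem:patches}(a) of the appendix. At level $0$ we have $S_R=\Omega$ and $P_R=G$, and there are at most $C$ patches. At level $k\ge1$ we scan $G$, and at each node $y$ that is not yet covered we create a patch $R$ as follows.

\emph{The list.} By Lemma~\ref{lem:sections}(ii), $P_R\subset P_{R_{k-1}(y)}$. We obtain $P_R$ by scanning the latter list, since $s$ is available on $G\times G$ from Step 1. Each list is scanned at most $C$ times, so the cost is $O(n)$ per level by Lemma~\ref{lem:lists}(ii). Within the same bound we compute and store a frame of each list.

\emph{The norm.} For $j<k$, divide the stored frame of $P_{R_j(y)}$ by $t_j$. Take a frame of the set formed by these vectors and their negatives. By Lemma~\ref{lem:lists}(i), a constant multiple of it satisfies \eqref{eq:patch}. This costs $O(L)$ per patch. The lists are exact, so errors do not accumulate from level to level.

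\emph{The nodes of $B_R$.} The Euclidean norm $N_R(z)=(\sum_i(p_{R,i}\cdot z)^2)^{1/2}$ lies between $|z|/C$ and $C2^k|z|$. In $O(L)$ operations, lattice reduction \cite{LLL} therefore gives a basis $b_1,\dots,b_d$ of $h\Z^d$ such that $\max_i|a_i|N_R(b_i)\le CN_R(\sum a_ib_i)$ for all $a$. We test the points $y+\sum a_ib_i$ with integer coefficients $|a_i|\le C/N_R(b_i)$. Those with $|a_i|\le1/(dN_R(b_i))$ lie in $B_R$ and form a fixed fraction of the points tested. The sets $B_R$ have bounded overlap and lie in a ball of radius $C$, so there are $O(n)$ tests per level. During the tests we mark the covered nodes and record $R_k$.

There are $O(n)$ pairs $(y,R)$ with $y\in G\cap B_R$ at each level. For each $j$, such a pair contributes to at most $2^d$ coefficients $r_{j,a}$. The indices $(R,a)$ have $O(\log n)$ bits, so radix sort groups the contributions in linear time. Summing over $j$ and $k$ gives $O(nL^2)$ operations for an iteration, with $O(nL)$ storage.

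Since $|X|=1$, we have $\Lambda\le\kappa$. The bound on the gap now follows from Theorem~\ref{thm:main}. The bound on the map follows from Lemma~\ref{lem:map} and inequality \eqref{eq:nearest} of the appendix.
\end{proof}

\begin{remark}
If the target is a density $\nu\le\Lambda'$ on $\Omega$, we run the method with its hat-function quadrature $\tilde\nu$. We extend the output to $\Omega$ by the exact double $c$-transform, which does not change $T_\phi$ almost everywhere. Both dual problems can be restricted to convex $v$ with gradient in $\Omega$, and the proof of Lemma~\ref{lem:quad} gives $0\le\int v\,d(\tilde\nu-\nu)\le C\Lambda'h^2$ for these. The gap for $\nu$ therefore exceeds the gap for $\tilde\nu$ by at most $C\Lambda'h^2$.
\end{remark}

\subsection{Semi-discrete transport}

When $Y$ is finite, evaluating $T_{\phi\,\#}\mu$ means computing the masses of the Laguerre cells $\{T_\phi=y\}$.

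\begin{cor}\label{cor:semi}
Let $\nu$ have $N$ atoms in $\Omega$, and let $\mu$ satisfy \eqref{eq:hyp} on a convex polytope $X\subset\Omega$ with $O(N)$ facets. For $0<\epsilon\le\frac12$, a potential with gap at most $\epsilon$ can be found with $O(\kappa^2\log^6(\kappa/\epsilon))$ evaluations of the cell masses of a Laguerre diagram and $O(\kappa^2N^2\log^8(\kappa/\epsilon))$ further operations.
\end{cor}

\begin{proof}
Use the exact setting, with $Y$ the set of atoms. Each value $\bar v(y)$, and each linear optimization over a section, is a linear program with $d+1$ variables and $O(N)$ constraints. It costs $O(N)$ operations \cite{Meg}. A frame needs $2d$ such programs, so all patches and the atoms they contain are found in $O(N^2L)$ operations. Computing the $r_{j,a}$ by sorting costs $O(L^2N\log(2N))$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\appendix
\section{Proofs}

\subsection{Preliminary estimates}

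Write $\Delta_zg(x)=g(x+z)+g(x-z)-2g(x)$, and let $\avg_K$ denote the Lebesgue average over a convex body $K$. Suppose that $g$ is convex on $K+[-\theta,\theta]p$. Suppose also that, within this set, its derivative in the direction $p$ varies by at most $V$ along every line parallel to $p$. Then
\begin{equation}\label{eq:second}
\int_K\Delta_{\theta p}g\,dx\le\theta^2\,V\,\big|K+[0,1]p\big| .
\end{equation}
Indeed, on a line $a\mapsto x+ap$, the second difference is the convolution of the second derivative with a tent function of integral $\theta^2$. Every such line that meets $K$ meets $K+[0,1]p$ in a parameter interval of length at least one.

We also use the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\avg_K|g-\avg_Kg|\le2^d\avg_K\max_{p\in K-K}|p\cdot\nabla g|
\end{equation}
for Lipschitz $g$. To prove it, write $g(x')-g(x)$ as an integral over the points $(1-a)x+ax'$ and average over $x,x'\in K$. Then change variables in $x$ when $a\le\frac12$, and in $x'$ otherwise.

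\begin{proof}[Proof of Lemmas~\ref{lem:map} and \ref{lem:quad}]
Let $g=v^*$ and let $\mathbf e_i$ be the coordinate vectors. By \eqref{eq:second}, $\int\Delta_{\theta\mathbf e_i}g\,d\mu\le2\Lambda\theta^2$. The function $D_0(x)=g(x)+v(T_*(x))-x\cdot T_*(x)$ is nonnegative, and its $\mu$-integral is $\gap(\phi)$. Since $g(x+z)\ge g(x)+z\cdot T_*(x)-D_0(x)$, we have
\[
|z\cdot(T_*-\nabla g)|\le D_0+\Delta_zg .
\]
Taking $z=\theta\mathbf e_i$, integrating and optimizing in $\theta$ proves Lemma~\ref{lem:map}.

Only the grid case of Lemma~\ref{lem:quad} needs proof. Integrating a function against $\tilde\mu$ is the same as integrating its multilinear interpolant against $\mu$, so the first claim is Jensen's inequality. For the second, let
\[
\varrho(x)=\max_{|z|_\infty\le2h}\big(g(x+z)-g(x)-z\cdot\nabla g(x)\big).
\]
The bracket is convex and nonnegative in $z$. Hence $\varrho\le\sum_i\Delta_{2dh\mathbf e_i}g$ and $\int\varrho\,d\mu\le C\Lambda h^2$. The interpolant of $g$ exceeds $g$ by at most $\varrho$, which proves the claim.
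\end{proof}

Since $T_\phi(x_h)$ is a subgradient of $g$ at $x_h$, we also have $z\cdot(T_\phi(x_h)-\nabla g(x))\le\varrho(x)$ for $z=\pm h\mathbf e_i$. Thus
\begin{equation}\label{eq:nearest}
\int|T_\phi(x_h)-T_\phi(x)|\,d\mu(x)\le C\Lambda h .
\end{equation}

\subsection{Geometry of sections and patches}

\begin{proof}[Proof of Lemma~\ref{lem:sections}]
(i) Let $x_0$ be a zero of $s(\cdot,y)$. By convexity,
\[
S(y,t)\subset S(y,at)\subset x_0+a(S(y,t)-x_0).
\]

(ii) The function $l=s(\cdot,y')-s(\cdot,y)$ is affine with gradient $y-y'$. By (i), its oscillation on $S(y,at)$ is at most $at/2$ for every $a\ge1$. Let $x_0'$ be a zero of $s(\cdot,y')$. Then $l(x_0)\ge0$ and $l(x_0')=-s(x_0',y)\le0$. It follows that $s(x_0',y)\le\frac12\max(t,s(x_0',y))$, so $x_0'\in S(y,t)$. Therefore $l$ vanishes somewhere in $S(y,t)$, and
\[
|s(x,y')-s(x,y)|\le\tfrac12\max(t,s(x,y))\qquad\text{for all }x\in X.
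\]
This gives the three inclusions. The remaining claims follow from them and (i).

(iii) Let $S=S(y,t)$, let $x$ be a common point, and let $z\in\zeta(S-S)$. The second differences of $s(\cdot,y)$ and $s(\cdot,y')$ coincide, so
\[
s(x+z,y')+s(x-z,y')\le2t+2s(x,y')\le4at .
\]
Thus $x\pm z\in S(y',4at)$, which gives $2\zeta t\norm{\cdot}_{y,t}\le4at\norm{\cdot}_{y',4at}\le4at\norm{\cdot}_{y',t}$. By \eqref{eq:four},
\[
2z\cdot(y-y')\le s(x+z,y')+s(x-z,y)\le5at .
\]
Maximizing over $z$ gives the second bound.
\end{proof}

Put $\zeta=\zeta_0/16$. For each patch $R$ define
\[
\hat S_R=S(y_R,4t_R),\qquad K_R=\hat S_R^{[\zeta]} .
\]
Two patches \emph{meet} if their sets $B_R$ do. For $R\in\cP_k$, we say that $R'$ is \emph{near} $R$ if it has level $k$ or $k+1$ and $\norm{y_{R'}-y_R}_{y_R,t_k}\le\frac12$.

\begin{lemma}\label{lem:patches}
Let $R\in\cP_k$.
\begin{enumerate}[(a)]
\item If $Q$ meets $R$ and has level at most $k+1$, then $|\cdot|_Q\le C|\cdot|_R$. At most $C$ patches $Q$ of levels $k-1$, $k$, $k+1$ meet $R$, and for these $m_Q$ is comparable to $m_R$. Each point of $\R^d$ lies in at most $C$ patches of each level.
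\item If $Q$ and $R'$ have levels in $\{k,k+1\}$, $Q$ meets $R$, and $R'$ meets $Q$, then $R'$ is near $R$.
\item If $R'$ is near $R$, then $S(y_{R'},2t_{R'})\subset\hat S_R$ and $S_{R'}^{[\zeta_0]}\subset K_R$. The volumes of $S_{R'}^{[\zeta_0]}$, $K_R$ and $\hat S_R$ are comparable to $m_R/\Lambda$.
\item Each point of $X$ lies in at most $C$ of the sets $K_Q$, $Q\in\cP_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use a packing argument. Consider patches of one level whose norms are comparable to a fixed norm, and whose centers lie in a ball of radius $C$ for that norm. By the greedy construction the centers are $1/C$-separated, so there are at most $C$ of them.

(a) If $y\in B_Q$, then $|\cdot|_Q$ is comparable to $\norm{\cdot}_{y,t_Q}$ by Lemma~\ref{lem:sections}(ii). Apply this at a common point of two patches, and use Lemma~\ref{lem:sections}(i) and packing.

(b) Let $\mathcal N=\norm{\cdot}_{y_R,t_k}$. Suppose that a patch $Q$ of level at least $k$ contains a point $y$ with $\mathcal N(y-y_R)\le\frac12$. Then
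\[
\mathcal N\le2\norm{\cdot}_{y,t_k}\le2\norm{\cdot}_{y,t_Q}\le4\norm{\cdot}_{y_Q,t_Q}\le\tfrac1{25}|\cdot|_Q ,
\]
so $B_Q$ has $\mathcal N$-diameter at most $\frac2{25}$. Applying this to $Q$ and then to $R'$ gives $\mathcal N(y_{R'}-y_R)\le\frac1{100}+\frac4{25}<\frac12$.

(c) The first inclusion follows from Lemma~\ref{lem:sections}(ii) at height $2t_k$. Parts (i) and (ii) of that lemma also give $\hat S_R-\hat S_R\subset16(S_{R'}-S_{R'})$. Together with $S_{R'}\subset\hat S_R$, this gives the second inclusion. The volumes are comparable by \eqref{eq:core} and \eqref{eq:patch2}.

(d) If $K_Q$ meets $K_{Q'}$, apply Lemma~\ref{lem:sections}(iii) at height $4t_k$ in both directions. The two norms are comparable and the centers are at distance at most $C$. Packing concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lists}]
(i) By Lemma~\ref{lem:sections}, the $j$-th term in $\mathcal N(z)$ is at most $2\norm{z}_{y,t_j}\le2\norm{z}_{y,t_k}$. For the converse, let $x_0\in G$ be a zero of $s(\cdot,y)$ and let $x\in G$. Take the largest $j<k$ with $s(x,y)\le t_j/2$, or $j=0$ if there is none. Then $x,x_0\in P_{R_j(y)}$, by Lemma~\ref{lem:sections}(ii) or because the lists of level $0$ equal $G$. Also $t_j\le4(t_k+s(x,y))$. Hence
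\[
|z\cdot(x-x_0)|\le4\,(t_k+s(x,y))\,\mathcal N(z).
\]
This extends to all $x\in X$, because $s(\cdot,y)$ is the convex envelope of its values on $G$. Restricting to $S(y,t_k)$ gives the claim.

(ii) Write $t=t_k$. By John's theorem there is a centered ellipsoid $E$, with semi-axes $a_1,\dots,a_d$, such that $E\subset S_R-S_R\subset\sqrt d\,E$. Comparing volumes, and using $h\le\sqrt t\le a_i+t/a_i$, we get
\[
\#P_R\le Ch^{-d}\prod_i(a_i+h)\le Cn\prod_i(a_i+t/a_i).
\]
The core $S_R^{[\zeta_0]}$ contains a translate of $\zeta_0E$. The set $B_R$ contains a translate of $C^{-1}tE^\circ$, where $E^\circ$ is the polar ellipsoid. So the Minkowski sum $Z_R=S_R^{[\zeta_0]}+B_R$ satisfies $\#P_R\le Cn|Z_R|$. The sets $Z_R$ lie in a ball of radius $C$, and it remains to bound their overlap.

Suppose that $x+y=x'+y'$ with $x\in S_R^{[\zeta_0]}$, $y\in B_R$, $x'\in S_{R'}^{[\zeta_0]}$ and $y'\in B_{R'}$. Then $(x-x')\cdot(y-y')\le0$, while $s(x,y)$ and $s(x',y')$ are at most $2t$. By \eqref{eq:four}, $s(x,y')+s(x',y)\le4t$. Thus $x\in S(y_{R'},8t)$ and $x'\in S(y_R,8t)$. Lemma~\ref{lem:sections}(iii) applies in both directions, and packing finishes the proof.
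\end{proof}

\subsection{The ascent property}

For $\delta\in C(Y)$ and $x\in X$, let $\delta^s(x)=\max_{y\in Y}(\delta(y)-s(x,y))$. Since $\delta^s=(\bar v-\delta)^*-u$, Lemma~\ref{lem:quad} gives
\begin{equation}\label{eq:transfer}
\int\delta^s\,d\tilde\mu\le\int\delta^s\,d\mu+\eta .
\end{equation}
At almost every $x\in X$ the function $u$ is differentiable, and $s(x,\nabla u(x))=0$. At these points, for bounded $\delta\colon\R^d\to\R$, define
\[
\beta_\delta(x)=\sup_{y\in\R^d}\big(\delta(y)-\delta(\nabla u(x))-s(x,y)\big)\ge0 .
\]

\begin{lemma}\label{lem:smooth}
Let $0\le\theta\le1$. If $\delta$ vanishes outside $B_R$ and is $\theta t_R$-Lipschitz for $|\cdot|_R$, then $\int\beta_\delta\,d\mu\le C\theta^2t_Rm_R$.
\end{lemma}

\begin{proof}
Write $t=t_R$, and note that $|\delta|\le t$. Fix $x$ with $\beta_\delta(x)>0$ and let $y_0=\nabla u(x)$. The supremum defining $\beta_\delta(x)$ is attained at some $y\in B_R$. Indeed, if $y_0\notin B_R$, points outside $B_R$ give nonpositive values. If $y_0\in B_R$, a point outside $B_R$ can be moved toward $y_0$ until it reaches $\partial B_R$. This leaves $\delta$ equal to zero and does not increase $s(x,\cdot)$. The maximizer satisfies $s(x,y)\le2t$, so $x\in\hat S_R$.

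Let $\bar y$ minimize $s(x,\cdot)$ over $B_R$. We take $\bar y=y_0$ if $y_0\in B_R$. Otherwise convexity lets us take $\bar y\in\partial B_R$. In both cases $\delta(\bar y)=\delta(y_0)$. By the Lipschitz bound, $\delta(y)-\delta(\bar y)\le z\cdot(y-\bar y)$ for one of the vectors $z=\pm\theta tp_{R,i}$.

Consider the convex function $u_R(x')=\max_{y'\in B_R}(x'\cdot y'-\bar v(y'))$ on $\R^d$. At $x$ the maximum is attained at $\bar y$. Testing with $y$ at $x+z$ and with $\bar y$ at $x-z$ gives
\[
\Delta_zu_R(x)\ge z\cdot(y-\bar y)-s(x,y)+s(x,\bar y)\ge\beta_\delta(x).
\]
Hence $\beta_\delta\le\mathbf 1_{\hat S_R}\sum_i\Delta_{\theta tp_{R,i}}u_R$. The subgradients of $u_R$ lie in $B_R$, so its derivative in the direction $tp_{R,i}$ varies by at most $2t$. By \eqref{eq:patch2}, $|\hat S_R+[0,1]tp_{R,i}|\le C|S_R|$. Now apply \eqref{eq:second} and $\mu\le\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ascent}]
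Let $\delta_R=(\sigma/L)t_R\theta_Rg_R$ and $\delta=\sum_R\delta_R$, so that $\int\delta\,dr=\sigma\Gamma/L$. On $\tilde X$ we have $-\delta\circ T\le(-\delta)^s$. Almost everywhere on $X$ we have $\delta^s+(-\delta)^s\le\beta_\delta+\beta_{-\delta}$. Using \eqref{eq:transfer} twice,
\begin{align*}
\cG(\bar\phi+\delta)-\cG(\bar\phi)&=-\int\delta\,dr+\int(\delta^s-\delta\circ T)\,d\tilde\mu\\
&\le-\frac{\sigma\Gamma}L+\int(\beta_\delta+\beta_{-\delta})\,d\mu+2\eta .
\end{align*}
By Lemma~\ref{lem:patches}(a), at most $M=CL$ patches contain at least one of two given points. Sharing the term $s(x,y)\ge0$ among these patches gives $\beta_{\pm\delta}\le M^{-1}\sum_R\beta_{\pm M\delta_R}$.

The function $M\delta_R$ is $C\sigma\theta_Rt_R$-Lipschitz for $|\cdot|_R$, so Lemma~\ref{lem:smooth} applies when $\sigma$ is small. Since $\theta_Rm_R\le\omega_R$,
\[
\int(\beta_\delta+\beta_{-\delta})\,d\mu\le\frac{C\sigma^2}L\sum_R\theta_R^2t_Rm_R\le\frac{C\sigma^2}L\,\Gamma .
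\]
It suffices to choose $\sigma$ with $C\sigma\le\frac12$.
\end{proof}

\subsection{The gradient controls the gap}

Fix $\phi$, abbreviate $\cG=\cG(\bar\phi)$, and introduce
\[
e=u_*-u\ \text{ on }X,\qquad f=\bar v-v_*\ \text{ on }Y,\qquad D(x)=s(x,T_*(x)).
\]
The inequality $u_*(x)+v_*(y)\ge x\cdot y$ reads
\begin{equation}\label{eq:fe}
f(y)\le e(x)+s(x,y)\qquad(x\in X,\ y\in Y).
\end{equation}
We have $\cG=\int u\,d\tilde\mu+\int\bar v\,d\nu-F_*$ and $\int D\,d\mu=\int u\,d\mu+\int\bar v\,d\nu-F_*$. Lemma~\ref{lem:quad} therefore gives
\begin{equation}\label{eq:sandwich}
\int D\,d\mu\le\cG\le\int f\,d\nu-\int e\,d\tilde\mu+\eta .
\end{equation}
To each patch we attach three numbers:
\[
\alpha_R=\frac1{t_R}\avg_{K_R}D,\qquad \bar e_R=\avg_{S_R^{[\zeta_0]}}e,\qquad \underline e_R=\min_{S(y_R,2t_R)}e .
\]
By Lemma~\ref{lem:patches}(c), (d) and the lower bound on $\mu$, every level satisfies
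\begin{equation}\label{eq:sum}
\sum_{R\in\cP_k}t_k\,m_R\,\alpha_R\le C\Lambda\int_XD\,dx\le C\kappa\,\cG,\qquad \sum_{R\in\cP_k}m_R\le C\Lambda|X|\le C\kappa .
\end{equation}

\begin{lemma}\label{lem:osc}
If $R'$ and $R''$ are near $R$, then
\[
|\bar e_{R'}-\bar e_{R''}|\le Ct_R(\sqrt{\alpha_R}+\alpha_R),\qquad 0\le\bar e_{R'}-\underline e_{R'}\le Ct_R(1+\alpha_R).
\]
\end{lemma}

\begin{proof}
Write $t=t_R$, $K=K_R$, $\hat S=\hat S_R$ and $\alpha=\alpha_R$. For $x\in K$, $z\in\zeta(\hat S-\hat S)$ and $y\in\R^d$, identity \eqref{eq:four} and $s\ge0$ give
\begin{equation}\label{eq:local}
z\cdot(T_*(x)-y)\le D(x)+s(x+z,y).
\end{equation}
With $y=\nabla u(x)$ we have $s(x+z,y)+s(x-z,y)=\Delta_zu(x)$. So $|z\cdot\nabla e|\le D+\Delta_zu$ almost everywhere on $K$.

Let $p\in\zeta(\hat S-\hat S)$ and $0<\theta\le\frac12$. The convex function $s(\cdot,y_R)$ has the same second differences as $u$, and it takes values in $[0,4t]$ on $K+[-1,1]p\subset\hat S$. Its derivative in the direction $p$ is therefore bounded by $8t$ on $K+[-\frac12,\frac12]p$. Taking $z=\theta p$ and using \eqref{eq:second}, we find
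\[
\avg_K|p\cdot\nabla e|\le t\alpha/\theta+C\theta t .
\]
The infimum over $\theta$ is at most $Ct(\sqrt\alpha+\alpha)$. By \eqref{eq:patch2} we may take $p=(\zeta t/A)p_{R,i}$, and $K-K\subset t\conv\{\pm p_{R,i}\}$. Then \eqref{eq:poincare} gives
\[
\avg_K|e-\avg_Ke|\le Ct(\sqrt\alpha+\alpha).
\]
The cores defining $\bar e_{R'}$ and $\bar e_{R''}$ lie in $K$ and have volume comparable to $|K|$. This proves the first bound.

For the second bound, let $x'$ be a point where $\underline e_{R'}$ is attained. It lies in $\hat S$. For almost every $x\in K$ we have
\[
u_*(x)-u_*(x')\le T_*(x)\cdot(x-x'),\qquad u(x')-u(x)\le y_R\cdot(x'-x)+4t .
\]
Add these and apply \eqref{eq:local} with $y=y_R$ and $z=\zeta(x-x')$. This gives
\[
e(x)-e(x')\le(D(x)+4t)/\zeta+4t .
\]
Averaging over $x\in S_{R'}^{[\zeta_0]}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
We replace $f$ in \eqref{eq:sandwich} by a function $\Psi$ assembled from the patches. At each point we refine until the local average of $D$ becomes much larger than the height.

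\textbf{Step 1: local norms.} For $H\colon Y\to\R$, let $[H]_R$ be the smallest number that bounds both $|H|$ and the $|\cdot|_R$-Lipschitz constant of $H$ on $Y\cap B_R$. Clearly $[HH']_R\le2[H]_R[H']_R$. We claim that
\begin{equation}\label{eq:dual}
\int H\chi_R\,dr\le[H]_R\big((L+1)\,\omega_R+2^{-L}|r|(B_R)\big).
\end{equation}
Extend $H$ from $Y\cap B_R$ to $\R^d$ with the same bounds, and let $H_j$ be its interpolant by the hats $\Theta_{j,a}$. The spans of the hats increase with $j$. The coefficients of $H_0$ are at most $[H]_R$ in absolute value, and those of $H_j-H_{j-1}$ are at most $2^{-j}[H]_R$. Finally $|H-H_L|\le2^{-L}[H]_R$. Summing over $j$ proves \eqref{eq:dual}.

On $Y$, the function $\chi_k=\sum_{R\in\cP_k}\chi_R$ lies between $\frac12$ and $C$. So the functions $\pi_R=\chi_R/\chi_k$, for $R\in\cP_k$, form a partition of unity. If $R\in\cP_k$ and $j\le k+1$, Lemma~\ref{lem:patches}(a) gives $\sum_{Q\in\cP_j}|\chi_Q(y)-\chi_Q(y')|\le C|y-y'|_R$ for $y,y'\in B_R$. Consequently $[1/\chi_k]_R\le C$, and for any coefficients $b_Q$,
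\begin{equation}\label{eq:pou}
\Big[\sum_{Q\in\cP_j}b_Q\pi_Q\Big]_R\le C\max\{|b_Q|:Q\in\cP_j\text{ meets }R\}.
\end{equation}

\textbf{Step 2: the stopping rule.} Fix a threshold $\bar\alpha\ge1$, to be chosen later. Call $R$ \emph{good} if $\alpha_R\le\bar\alpha$, and \emph{bad} otherwise. Since $D\le d=t_0$, all patches of level $0$ are good. Define on $Y$
\[
\Pi_k=\min_{0\le j\le k}\ \sum_{R\in\cP_j\text{ good}}\pi_R\quad(0\le k<L),\qquad\Pi_L=0,\qquad w_k=\Pi_{k-1}-\Pi_k\quad(1\le k\le L).
\]
Then $\Pi_0=1$, $w_k\ge0$ and $\sum_kw_k=1$. Taking a minimum does not increase a Lipschitz bound, so \eqref{eq:pou} gives $[\Pi_k]_R\le C$ and $[w_k]_R\le C$ for $R\in\cP_k$. We record two properties.
\begin{enumerate}[(P1)]
\item If $\Pi_k(y)>0$, then $y$ lies in a good patch of level $k$.
\item If $w_k(y)>0$, then $y$ lies in a good patch of level $k-1$. If moreover $k<L$, then $y$ lies in a bad patch of level $k$.
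\end{enumerate}
Now set
\[
\bar E_k=\sum_{R\in\cP_k}\bar e_R\pi_R,\qquad \underline E_k=\sum_{R\in\cP_k}(\underline e_R+4t_k)\pi_R,\qquad \Psi=\sum_{k=1}^Lw_k\underline E_k,\qquad \tau=\sum_{k=1}^Lw_kt_k .
\]
If $y\in Y\cap B_R$, then $S(y_R,2t_R)\subset S(y,4t_R)$, so \eqref{eq:fe} gives $f(y)\le\underline e_R+4t_R$. Hence $f\le\Psi$. If $x\in\tilde X$ and $T(x)\in B_R$, then $x\in S(y_R,2t_R)$, so $\underline e_R\le e(x)$. Hence $(\Psi-4\tau)\circ T\le e$ on $\tilde X$. With \eqref{eq:sandwich} this yields
\begin{equation}\label{eq:reduce}
\cG\le\int\Psi\,dr+4\int\tau\circ T\,d\tilde\mu+\eta .
\end{equation}

\textbf{Step 3: the cost of stopping.} Let $y\in Y$, and let $k$ be the first index with $w_k(y)>0$. Then $\tau(y)\le t_k$. If $k<L$, then $y$ lies in a bad patch $R\in\cP_k$ by (P2), and $\tau(y)>s(x,y)$ forces $x\in\hat S_R$. Therefore
\[
\tau^s\le t_L+\sum_{R\text{ bad}}t_R\mathbf 1_{\hat S_R}.
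\]
On $\tilde X$ we have $\tau\circ T\le\tau^s$. Bad patches have $\alpha_R>\bar\alpha$, so \eqref{eq:transfer} and \eqref{eq:sum} give
\begin{equation}\label{eq:stop}
\int\tau\circ T\,d\tilde\mu\le t_L+C\sum_{R\text{ bad}}t_Rm_R+\eta\le t_L+\frac{C\kappa L}{\bar\alpha}\,\cG+\eta .
\end{equation}

\textbf{Step 4: splitting $\Psi$ into levels.} All patches of level $0$ have $S_R=X$, so $\bar E_0$ is constant. Summation by parts gives $\Psi=\bar E_0+\sum_{k=0}^L(U_k+V_k)$, where
\[
U_k=\Pi_k(\bar E_{k+1}-\bar E_k),\qquad V_k=w_k(\underline E_k-\bar E_k),\qquad U_L=V_0=0 .
\]
For $R\in\cP_k$ put $a_R=[U_k+V_k]_R/t_k$.

Suppose that $U_k$ does not vanish identically on $Y\cap B_R$. By (P1), $R$ meets a good patch $Q\in\cP_k$. By Lemma~\ref{lem:patches}(b), all patches of levels $k$ and $k+1$ that meet $R$ are near $Q$. Apply \eqref{eq:pou} to $\bar E_{k+1}-\bar e_R$ and $\bar E_k-\bar e_R$, and use Lemma~\ref{lem:osc}. This gives
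\[
[U_k]_R\le Ct_k(\sqrt{\alpha_Q}+\alpha_Q)\le Ct_k\sqrt{\bar\alpha\alpha_Q}\le Ct_k\bar\alpha .
\]

Suppose next that $V_k$ does not vanish identically on $Y\cap B_R$. By (P2), $R$ meets a good patch of level $k-1$, and all patches of level $k$ that meet $R$ are near it. Lemma~\ref{lem:osc} and \eqref{eq:pou} give $[V_k]_R\le Ct_k\bar\alpha$. If $k<L$, then $R$ also meets a bad patch $Q\in\cP_k$, and $\bar\alpha\le\sqrt{\bar\alpha\alpha_Q}$.

In all cases $a_R\le C\bar\alpha$. For $k<L$ we also have
\[
a_R^2\le C\bar\alpha\max\{\alpha_Q:Q\in\cP_k\text{ meets }R\}.
\]
Summing over all patches of all levels, with Lemma~\ref{lem:patches}(a) and \eqref{eq:sum}, we obtain
\begin{equation}\label{eq:energy}
\sum_Rt_Rm_Ra_R^2\le C\kappa\bar\alpha L\,\cG+C\kappa\bar\alpha^2t_L .
\end{equation}

\textbf{Step 5: conclusion.} The measure $r$ has total mass zero, so the constant $\bar E_0$ does not contribute to $\int\Psi\,dr$. For $R\in\cP_k$, apply \eqref{eq:dual} to $H=(U_k+V_k)/\chi_k$. Since $\sum_{R\in\cP_k}|r|(B_R)\le C$ and $\sum_kt_k\le2d$, summing over all patches gives
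\[
\int\Psi\,dr\le C_0L\sum_Rt_Ra_R\omega_R+C\bar\alpha2^{-L}
\]
with a dimensional constant $C_0$. For $W>0$ and $0\le a\le W$,
\[
a\,\omega_R\le W\theta_R\omega_R+a^2m_R/W .
\]
This is clear when $\theta_R=1$, and it is Young's inequality when $\theta_R=\omega_R/m_R$. We use it with $a=C_0La_R$. Provided that $W\ge CL\bar\alpha$, estimate \eqref{eq:energy} gives
\[
\int\Psi\,dr\le W\Gamma+\frac{C\kappa\bar\alpha L^3}W\,\cG+\frac{C\kappa\bar\alpha^2L^2}W\,t_L+C\bar\alpha2^{-L}.
\]
Choose $\bar\alpha=C_1\kappa L$, with $C_1$ so large that the coefficient of $\cG$ in \eqref{eq:stop} is at most $\frac1{16}$. Then choose $W=C_2\kappa^2L^4$, with $C_2$ so large that $W\ge CL\bar\alpha$ and the coefficient of $\cG$ in the last display is at most $\frac14$. Inequality \eqref{eq:reduce} becomes
\[
\cG\le W\Gamma+\tfrac12\cG+C\kappa L2^{-L}+5\eta ,
\]
and the proposition follows.
\end{proof}

\end{document}
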